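# Sharp stability of programs with probabilistic storage level constraints under fractional Gaussian inflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solution sets of convex storage problems with a joint probabilistic constraint react to an arbitrary perturbation, of size $d$, of a Gaussian inflow distribution. Extraction rates are assumed bounded, and Slater's condition is imposed. Let the cumulative inflow be of fractional Brownian type with index $H\in(0,1)$, let its mean and the level limits be Lipschitz, and let there be $m$ equidistant time steps. Away from the initial time, the set of optimal cumulative extractions then moves by at most $C\min\{d^{1/(3-H)},m^{(1-H)/2}d^{1/2}\}$ in the maximum norm and by at most $Cd^{1/2}$ in the mean square norm. The constant does not depend on $m$ or on the convex objective, and continuous time is included. Both bounds are of optimal order. For general Gaussian inflows with full support, Hausdorff continuity holds uniformly in $m$, but a Hölder rate need not exist.

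## 1 Introduction

The extraction from a reservoir is often planned so that the filling level respects given limits with a prescribed probability. In computations, time is discretized and the inflow distribution is replaced by an approximation. It is therefore desirable to have stability estimates for the optimal extraction which survive refinement of the time grid.

Henrion [3, Theorem 4] proved that the solution set is Hausdorff continuous with respect to the Kolmogorov distance. His theorem concerns a fixed grid, a one-sided limit, a nondegenerate normal inflow, an affine or strictly convex objective and a nonempty bounded solution set. It provides no rate. The closest quantitative work is that of Henrion and Römisch [4, 5]. In a fixed dimension, they obtain the Hölder rate $1/2$ for convex-quadratic objectives and polyhedral deterministic constraints, under a strong convexity hypothesis on a negative power of the distribution function. Qualitative properties of probabilistic constraints in infinite dimensions are studied in [2], and first derivatives of non-crossing probabilities of diffusions in [6]. To our knowledge, neither the dependence of the stability modulus on the grid nor its order in continuous time has been determined. We determine both for the fractional Brownian inflows of [7] and related processes.

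The model is as follows. The time horizon is $[0,1]$, the cumulative inflow is $\eta$, and $z(t)=\int_0^t x(s)\,ds$ is the cumulative extraction at a rate $|x|\le L$. The level $m_0+\eta-z$ should lie between $m_*$ and $m^*$ on
$$T=\{1/m,2/m,\dots,1\}\quad(m\in\mathbb N),\qquad\text{or}\qquad T=[0,1]\quad(m=\infty).$$
Put $W=\eta-\mathbb E\eta$, $a=m_*-m_0-\mathbb E\eta$ and $b=m^*-m_0-\mathbb E\eta$. We assume that $a<b$ are continuous on $[0,1]$ and that $a(0)<0<b(0)$. The one-sided case $a\equiv-\infty$ is also admitted. Let $Z\subset C(T)$ consist of the restrictions of $L$-Lipschitz functions vanishing at $0$, and put
$$S(z)=\{w\in C(T)\mid a+z\le w\le b+z\text{ on }T\}.$$
For a Borel probability measure $\nu$ on $C(T)$, define
$$\Psi(\nu)=\operatorname{argmin}\{g(z)\mid z\in X,\ \nu(S(z))\ge p\}.\tag{1}$$
Here $p\in(0,1)$, the set $X\subseteq Z$ is nonempty, closed and convex, and $g:X\to\mathbb R$ is convex and lower semicontinuous.

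The true measure is the law $\mu$ of $W$, and $F(z)=\mu(S(z))$. Perturbations are measured by
$$\alpha(\mu,\nu)=\sup_{z\in X}|\mu(S(z))-\nu(S(z))|.$$
In the one-sided case, $\alpha$ is bounded by the Kolmogorov distance $d_K(\mu,\nu)=\sup_{y\in C(T)}|\mu(w\le y)-\nu(w\le y)|$. We use Slater's condition in the form
$$\alpha(\mu,\nu)\le d,\qquad 0<d\le\max_XF-p.\tag{2}$$
Since $X$ is compact and $z\mapsto\nu(S(z))$ is upper semicontinuous, $\Psi(\mu)$ and $\Psi(\nu)$ are then nonempty and compact.

Section 2 extends Henrion's theorem to this setting. Section 3 contains the main result, Theorem 2. For independent, identically distributed normal inflows it gives the grid-independent exponent $2/5$ in the maximum norm, away from the initial time. Section 4 shows that the rates cannot be improved.

## 2 The general case

In this section we assume:

**(G)** $W$ is a centered Gaussian process whose law on $[0,1]$ has support $C_0=\{w\in C[0,1]\mid w(0)=0\}$.

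Positive constants $c,C$ may depend on the law of $W$, on $a,b,L$, and on the parameter $\tau$ introduced later. They never depend on $m,X,g,p$ or $\nu$.

We use standard facts on Gaussian measures from [1]. Let $\mathcal H$ be the Cameron–Martin space of $W$, where $W$ may be defined on a larger interval. For $k\in\mathcal H$, let $I(k)$ be the associated normal variable, so that $\mathbb E\,I(k)W(t)=k(t)$ and $\mathbb E\,I(k)^2=\|k\|_{\mathcal H}^2$. The Cameron–Martin formula states that
$$P(W-k\in A)=\mathbb E\big[1_A(W)\exp(-I(k)-\tfrac12\|k\|_{\mathcal H}^2)\big].\tag{3}$$

Fix $\beta\in(0,1/5]$ and $w_*\in C_0$ with $a+2\beta\le w_*\le b-2\beta$. By (G) and a finite covering,
$$\inf_{w\in\mathcal W}P(\|W-w\|_\infty<\delta)>0\quad\text{for relatively compact }\mathcal W\subset C_0\text{ and }\delta>0.\tag{4}$$
Using the centers $z+w_*$, we get $F\ge c_0>0$ on $Z$. By Prékopa's theorem [11], $\log F$ is concave.

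For $z_0,z_1\in Z$ we write throughout
$$h=z_1-z_0,\qquad z_{1/2}=\tfrac12(z_0+z_1),\qquad D=\log F(z_{1/2})-\tfrac12\log F(z_0)-\tfrac12\log F(z_1).$$
Along $m=2^n$, the values of $F$ decrease to those for $m=\infty$. Lower bounds for $D$ that are uniform in $m$ therefore need to be proved for finite $m$ only. The first lemma turns such bounds into stability estimates.

**Lemma 1.** *Let $\|\cdot\|$ be a seminorm and let $\omega\ge0$ be concave and nondecreasing on $[0,\infty)$. Suppose that $\|h\|\le\omega(D)$ for all $z_0,z_1\in Z$. Under (2), the Hausdorff distance between $\Psi(\mu)$ and $\Psi(\nu)$ in this seminorm is at most $4c_0^{-2}\omega(d)$.*

*Proof.* Put $\varphi=\min\{g(z)\mid z\in X,\ F(z)\ge p+d\}$. Both solution sets lie in the convex set
$$E=\{z\in X\mid F(z)\ge p-d,\ g(z)\le\varphi\}.$$
Let $z_*$ maximize $F$ over $X_0=\operatorname{argmin}_Xg$, and put $s=\max\{d,F(z_*)-p\}$.

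Suppose that $z\in E$ and $F(z)>p+d$. Every segment in $X$ starting at $z$ has an initial piece on which $F\ge p+d$, and hence $g\ge g(z)$. Thus $z\in X_0$. It follows that $F\le p+s$ on $E$. Consequently $D\le2s/c_0$ for pairs in $E$, and
$$\operatorname{diam}E\le\omega(2s/c_0)\le\frac{2s}{c_0d}\,\omega(d).$$
This settles the case $s=d$.

If $s>d$, then $z_*\in E\subseteq X_0$, and both solution sets contain $E'=E\cap\{F\ge p+d\}$. By log-concavity, a point $z\in E\setminus E'$ reaches $E'$ when moved towards $z_*$ by the fraction
$$\frac{\log((p+d)/F(z))}{\log((p+s)/F(z))}\le\frac{p+d-F(z)}{c_0(p+s-F(z))}\le\frac{2d}{c_0s}.$$
Multiplying by the diameter bound gives the assertion. ■

To bound $D$ from below, we keep the remainder terms in McCann's transport proof of the Prékopa–Leindler inequality [8]. We need the following known fact [13, Theorem 5.15]. Let $\gamma$ be a standard normal law and let $\pi_0,\pi_1$ have finite relative entropy. If $\mathrm{id}+u$ is the optimal quadratic transport from $\pi_0$ to $\pi_1$, and $\bar\pi$ is the image of $\pi_0$ under $\mathrm{id}+u/2$, then
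$$\operatorname{Ent}(\bar\pi|\gamma)\le\tfrac12\operatorname{Ent}(\pi_0|\gamma)+\tfrac12\operatorname{Ent}(\pi_1|\gamma)-\tfrac18\int|u|^2d\pi_0.\tag{5}$$

**Lemma 2.** *Let $m<\infty$, and let $\mathcal V\subset\mathcal H$ be a finite-dimensional subspace. Let $\gamma_W$ be the probability measure on $\mathcal V$ with density proportional to $\exp(-I(y)-\frac12\|y\|_{\mathcal H}^2)$. On the event $\{W\in S(z_0)\}$ there is a random $v\in\mathcal H$ such that the convex sets*
$$K_j=\{y\in\mathcal V\mid W+jv+y\in S(z_j)\},\qquad j\in\{0,\tfrac12,1\},$$
*almost surely have positive $\gamma_W$-measure, and*
$$D\ge\mathbb E\big[1_{\{W\in S(z_0)\}}\big(\tfrac18\|v\|_{\mathcal H}^2+J\big)\big],\qquad J:=\log\frac{\gamma_W(K_{1/2})}{\sqrt{\gamma_W(K_0)\gamma_W(K_1)}}\ge0.\tag{6}$$

*Proof.* Let $\mathcal H_0$ be spanned by $\mathcal V$ and the functions $\mathbb E\,W(t)W(\cdot)$, $t\in T$. The relations $\langle\zeta,k\rangle_{\mathcal H}=I(k)$, $k\in\mathcal H_0$, define a standard normal vector $\zeta$ in $\mathcal H_0$, and $\zeta=W$ on $T$. Write $\zeta=\zeta'+\zeta''$ with $\zeta''\in\mathcal V$ and $\zeta'\perp\mathcal V$. Let $\gamma$ be the law of $\zeta'$, and put $P_j(y)=P(y+\zeta''\in S(z_j))$.

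For $j=0,1$, the measure $\pi_j=P_j\gamma/F(z_j)$ is the law of $\zeta'$ given $W\in S(z_j)$. Its entropy equals $\int\log P_j\,d\pi_j-\log F(z_j)$, which is finite. Jensen's inequality gives
$$\log F(z_{1/2})\ge\int\log P_{1/2}\,d\bar\pi-\operatorname{Ent}(\bar\pi|\gamma).$$
Set $v=u(\zeta')$. Then $\gamma_W(K_j)=P_j(\zeta'+jv)$, which is almost surely positive for $j=0,1$. Since $K_{1/2}\supseteq\frac12(K_0+K_1)$, log-concavity gives $J\ge0$. By (5), $D$ is at least the conditional expectation of $\frac18\|v\|_{\mathcal H}^2+J$ given $W\in S(z_0)$. This implies (6). ■

**Theorem 1.** *Under (G), there is a concave nondecreasing function $\omega$ with $\omega(0)=\omega(0+)=0$, independent of $m,X,g,p$, such that $\max_T|h|\le\omega(D)$. Under (2), the Hausdorff distance between $\Psi(\mu)$ and $\Psi(\nu)$ in $C(T)$ is at most $C\omega(d)$.*

*Proof.* Let $m<\infty$ and $\max_T|h|\ge\varepsilon$. Exchanging $z_0$ and $z_1$ if necessary, we have $h(t_0)\le-\varepsilon$ for some $t_0\ge\varepsilon/(2L)$. Put $\delta=\min\{\beta,\varepsilon/4\}$ and apply (4) to the centers
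$$z_0+w_*+\min\{1,2Lt/\varepsilon\}(b-w_*-\delta).$$
With probability at least $c(\varepsilon)>0$, we have $W\in S(z_0)$ and $W(t_0)\ge b(t_0)+z_0(t_0)-\varepsilon/2$.

Lemma 2 with $\mathcal V=\{0\}$ gives $W+v\in S(z_1)$. On the event just described, therefore, $\varepsilon/2\le|v(t_0)|\le C\|v\|_{\mathcal H}$. Hence $D$ is bounded below by a positive number depending on $\varepsilon$ but not on $m,z_0,z_1$. Take for $\omega$ the least concave majorant of the resulting bounded modulus, and apply Lemma 1. ■

Theorem 1 contains [3, Theorem 4]. Indeed, a centered nondegenerate normal vector extends to a process satisfying (G) by linear interpolation and the addition of independent Brownian bridges. If $X=\mathbb R^m$, choose $\bar z$ with $F(\bar z)>p$. The set $\{F\ge p/2,\ g\le g(\bar z)\}$ has the same recession cone as the bounded solution set, so it lies in $Z$ for large $L$. For small $d$, replacing $X$ by $Z$ then changes neither solution set.

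## 3 The discretized problem with fractional inflow

We now estimate $D$ on a grid of mesh $\Delta=1/m$, with constants that allow passage to continuous time. The assumption is:

**(F)** The function $b$ is Lipschitz. The process $W$ extends to a continuous centered Gaussian process on $\mathbb R$ with covariance
$$\Gamma(s,t)=\int_{\mathbb R}(e^{i\lambda s}-1)(e^{-i\lambda t}-1)f(\lambda)\,d\lambda,$$
where $f$ is even and, for some $H\in(0,1)$,
$$c(1+|\lambda|)^{-1-2H}\le f(\lambda)\le C|\lambda|^{-1-2H}.$$

Fractional Brownian motion is the case $f=c|\lambda|^{-1-2H}$. For $H=1/2$ it has independent inflows in successive periods. On every finite grid, (F) yields a nondegenerate normal inflow, as in [3, Theorem 4].

Under (F), the increments of $W$ are stationary, and
$$\mathbb E(W(t)-W(s))^2\le C_*^2|t-s|^{2H},\qquad|k(t)-k(s)|\le C_*\|k\|_{\mathcal H}|t-s|^H\quad(k\in\mathcal H).\tag{7}$$
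We identify a function $k$ with $k-k(0)$ when writing $I(k)$ or $\|k\|_{\mathcal H}$. For continuous $k$ of compact support, the spectral representation gives
$$\|k\|_{\mathcal H}^2\le C\int|\hat k(\lambda)|^2(1+|\lambda|)^{1+2H}d\lambda.$$
Thus $C_c^\infty\subset\mathcal H$, so that (G) and its analogue on $[-2,2]$ hold.

We shall use the tents
$$e_{s,r}(t)=r^H(1-|t-s|/r)_+,\qquad0<r\le1.$$
Since $|\hat e_{s,r}(\lambda)|\le Cr^{1+H}\min\{1,(r\lambda)^{-2}\}$ and $H<1$,
$$\|e_{s,r}\|_{\mathcal H}\le C,\qquad\|e_{s,r}-e_{s',r}\|_{\mathcal H}\le C(|s-s'|/r)^{(1-H)/2}.\tag{8}$$

The next lemma says that $W$, seen from its maximum, still has fluctuations of the usual size. The use of stationarity in part 1 goes back to Molchan [9]. Conditioned laws of this kind are studied in much greater depth by Mönch [10], see also [14]. We prove the auxiliary bounds needed here directly.

**Lemma 3.** *Let $\Delta\le\varrho\in\{\frac14,1\}$, $G=\Delta\mathbb Z\cap[-\varrho,\varrho]$, $A=\{W\le0\text{ on }G\}$ and $Q=P(\cdot\mid A)$.*

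1. *$P(A)\le4\Delta$. If $\varrho=1$, then $P(A\cap\{\max_G|W|\le\theta\})\ge c_\theta\Delta$ for every $\theta>0$.*
2. *For $0<r\le1$ and $\psi\in C_c^\infty$, with $t\in G$ and $y\in\Delta\mathbb Z$,*
$$\mathbb E_Q\max_{|t|\le2r}|W(t)|\le Cr^H,\qquad\mathbb E_Q\max_{|y|\le8r}|I(e_{y,r})|\le C,\qquad\mathbb E_Q\max_{|y|\le1}|I(\psi(\cdot-y))|\le C_\psi.$$

*Proof.* Ad 1. For $s\in G\cap[0,\varrho]$, the events that $s$ maximizes $W$ on $s+G$ are almost surely disjoint, and each has probability $P(A)$. This gives the upper bound.

With positive probability, $W$ stays within $\theta/16$ of $-\theta|t|/4$ on $[-2,2]$. Its oscillation there is then at most $\theta$, and its grid maximum is attained in $[-1,1]$. Summing over the $2m+1$ possible positions gives the lower bound.

Ad 2. The function $\Lambda(y)=\log P(W(t)\le y_t,\ t\in G\setminus\{0\})$ is smooth, concave and nondecreasing. Its partial derivatives $n_t\ge0$ at $0$ satisfy $n_t=n_{-t}$. Put
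$$\tilde I(k)=I(k)+\sum_tn_t(k(t)-k(0)).$$
Formula (3) and the gradient inequality for $\Lambda$ give
$$\mathbb E_Q\exp\tilde I(k)\le\exp(\tfrac12\|k\|_{\mathcal H}^2)\qquad(k\in\mathcal H).$$
So $\tilde I$ is a subgaussian linear process under $Q$. Apply Dudley's entropy bound, using (7), (8) and the Lipschitz continuity of $y\mapsto\psi(\cdot-y)$ in $\mathcal H$. This proves the three estimates with $\tilde I$ in place of $I$ and $W+\bar w$ in place of $W$, where, by symmetry,
$$\bar w(t)=\sum_sn_s\Gamma(s,t)=\sum_sn_s\int(1-\cos\lambda s)(1-\cos\lambda t)f(\lambda)\,d\lambda.\tag{9}$$

It remains to bound the deterministic corrections. Put $n(R)=\sum_{|s|\ge R}n_s$, and choose $R\in(0,1]$ maximizing $R^Hn(R)$. Call the maximum $n^*$. Then $n(2R)\le2^{-H}n(R)$. For $G_R=G\cap\{R\le|t|<2R\}$, concavity of $\Lambda$ therefore yields
$$Q(W\le-R^H\text{ on }G_R)\le\exp(-(1-2^{-H})n^*).\tag{10}$$

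For $t\in G_R$, retain in (9) only $|s|\ge R$ and $\lambda\in[1/R,2/R]$. There $1-\cos\lambda t\ge1-\cos1$ and $f\ge cR^{1+2H}$, while $\int_{1/R}^{2/R}(1-\cos\lambda s)\,d\lambda\ge c/R$. Hence $\bar w\ge cn^*R^H$ on $G_R$. On the other hand, $\max_{G_R}|W+\bar w|\le CR^H$ with $Q$-probability at least $1/2$. If $cn^*\ge C+1$, the left side of (10) is thus at least $1/2$. In either case $n^*$ is bounded by a constant.

We have shown that $n(R)\le CR^{-H}$ for all $R>0$. Integration gives
$$\sum_sn_s\min\{1,|s|/r\}\le Cr^{-H},\qquad0\le\bar w(t)\le C\sum_sn_s\min\{|s|,|t|\}^{2H}\le C|t|^H.$$
These inequalities bound all three corrections. ■

Fix $\tau\in(0,1)$ and define
$$\|h\|_{\infty,\tau}=\max_{T\cap[\tau,1]}|h|,\qquad\|h\|_{2,\tau}^2=\Delta\sum_{t\in T\cap[\tau,1]}h(t)^2.$$
For $m=\infty$, the second expression means $\int_\tau^1h^2$.

Put $\theta=\beta/8$. In estimating $h$ by $D$ we may assume $|h|\le\theta$, because shrinking $[z_0,z_1]$ about its midpoint by a fixed factor does not increase $D$. Fix $k_1\in C_c^\infty$ with $0\le k_1\le1$, $k_1=0$ on $(-\infty,\tau/4]$ and $k_1=1$ on $[\tau/2,2]$. Write
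$$N=T\cap[\tau/4,1],\qquad Y=b+z_0-W.$$
We shall construct events on which the slack $Y$ is smallest at prescribed times and
$$a+z_0+\beta\le W\le b+z_0-\beta\ \text{ on }T,\qquad Y\le3\beta\ \text{ on }N,\qquad|I(k_1)|\le C.\tag{11}$$

**Lemma 4.** *There are constants $c,C,M_1,r_0>0$ with the following properties.*

1. *For $s\in T\cap[3\tau/4,1]$, let $E_s$ be the event that (11) holds and $s$ minimizes both $Y$ and $Y+h$ on $N$. Then $P(E_s)\ge c\Delta$.*
2. *Let $r\in\Delta\mathbb N$, $r\le r_0$, $t_0\in T\cap[\tau,1]$ and $k_2=M_1e_{t_0,5r}$. For $s\in T\cap[t_0-3r,t_0]$ and $u\in U:=\Delta\mathbb N\cap[r/2,3r/2]$, put $s_+=s$ and $s_-=s-u$. Let $E_{s,u}$ be the event that (11) holds, that $|I(k_2)|\le C$, and that for both signs, all $j\in\{0,1\}$ and all $\rho\in[\beta/2,1]$ the function $V=Y+jh\mp\rho k_2$ satisfies*
$$V(t)-V(s_\pm)\ge\min\{|t-s_\pm|,\theta\}\qquad(t\in N).\tag{12}$$
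*Then $P(E_{s,u})\ge c\Delta\pi(u)$ for a probability distribution $\pi$ on $U$ that does not depend on $s$.*

*The events $E_s$ are almost surely disjoint. For fixed $r$ and $t_0$, so are the events $E_{s,u}$.*

*Proof.* The minimizer of $Y$ is almost surely unique, and (12) determines $s_\pm$. This gives disjointness. For the probability bounds, we start from paths with a maximum at $s$ and shift them by an element of $\mathcal H$.

*Choice of a center.* The paths
$$w_0=z_0+w_*+\min\{1,4t/\tau\}(b-w_*-2\beta)$$
form a relatively compact set. They keep distance at least $2\beta$ from $a+z_0$ and $b+z_0$, and $b+z_0-w_0=2\beta$ on $N$. Choose a finite family $\mathcal F\subset C_c^\infty$ of functions vanishing at $0$ such that each $w_0$ is within $\theta$ of some $\psi\in\mathcal F$ on $[0,1]$. Include $k_1$ in $\mathcal F$.

For this $\psi$ and $j=0,1$, the function $b+z_0-\psi+jh$ has oscillation at most $4\theta$ on $N$ and a uniformly bounded Lipschitz constant. Let $\Theta_s$ be the tent centered at $s$ of height $5\theta$ and sufficiently small fixed half-width $r_1\le\tau/4$. Whenever $s$ maximizes $W$ on $N$, the functions $Y_j=b+z_0-\psi+jh-W-\Theta_s$ then satisfy
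$$Y_j(t)-Y_j(s)\ge\min\{|t-s|,\theta\}\qquad(t\in N).\tag{13}$$

*The unshifted event.* Use Lemma 3 with $\varrho=1$. Intersect $A\cap\{\max_G|W|\le\theta\}$ with the conditions that
$$|I(e_{0,r_1})|,\qquad\max_{\psi\in\mathcal F,\,|y|\le1}|I(\psi(\cdot-y))|$$
are at most $M_0$. For part 2, require the same of
$$r^{-H}\max_{|t|\le2r}|W(t)|,\qquad\max_{|y|\le2r}|I(e_{y,r/4})|,\qquad\max_{|y|\le3r}|I(e_{y,5r})|.$$
All maxima are over grid points. By Lemma 3 and Markov's inequality, the resulting event $A'$ has probability at least $c\Delta$ if $M_0$ is a large constant. Let $A'_s$ be the same event for $W(s+\cdot)-W(s)$. On $A'_s$ we have $|W|\le\theta$ on $T$, because $W(0)=0$.

Ad 1. Put $k=\psi+\Theta_s$. On $A'_s$, the path $W+k$ is within $7\theta$ of $w_0$ on $T$, and by (13) it belongs to $E_s$. Note that the shift changes $I(k_1)$ only by the bounded amount $\langle k,k_1\rangle_{\mathcal H}$. Both $\|k\|_{\mathcal H}$ and $|I(k)|$ are bounded on $A'_s$, so (3) gives $P(E_s)\ge c\Delta$.

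Ad 2. On $A'$, let $-u$ be the leftmost grid maximizer in $[-2r,2r]$ of
$$W(t)-4M_0r^{H-1}|t+r|.$$
Then $u\in U$, and $W(t)\le W(-u)+4M_0r^{H-1}|t+u|$ at the grid points of this interval. Let $\pi$ be the law of $u$ given $A'$. This splits $A'_s$ into events $A'_{s,u}$ of probability at least $c\Delta\pi(u)$. On $A'_{s,u}$, with a constant $C_1$,
$$0\le Y_j(s_-)-Y_j(s_+)\le C_1r^H,\qquad Y_j(t)\ge Y_j(s_-)-C_1r^{H-1}|t-s_-|\quad(|t-s_-|\le r/4).$$

Set $M_1=20(C_1+2)/\beta$ and
$$k=\psi+\Theta_s+M_2(e_{s_+,r/4}+e_{s_-,r/4}).$$
The last two tents have supports with disjoint interiors. For the path $W+k$, the function in (12) is
$$V=Y_j-M_2(e_{s_+,r/4}+e_{s_-,r/4})\mp\rho k_2.$$
For a sufficiently large constant $M_2$, it has three properties:

- Since $\rho(k_2(s_+)-k_2(s_-))\ge\beta M_1r^H/20$, we have $V(s_\mp)-V(s_\pm)\ge2r^H\ge u$.
- On the support of either small tent, $V(t)$ exceeds its value at the center by at least the distance of $t$ from that center.
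- Outside these supports, (13) gives $V(t)-V(s)\ge\min\{|t-s|,\theta\}+2r^H$.

Together these imply (12).

Finally, choose $r_0\le\tau/20$ with
$$M_2r_0^H\le\theta,\qquad M_1r_0^H\le\tfrac18,\qquad r_0^{1-H}<\theta.\tag{14}$$
Then $W+k$ is within $8\theta=\beta$ of $w_0$ on $T$, and it belongs to $E_{s,u}$. Again $\|k\|_{\mathcal H}$ and $|I(k)|$ are bounded, so (3) completes the proof. ■

We shall apply Lemma 2 with $\mathcal V$ spanned by $k_1$, or by $k_1$ and $k_2$. Write
$$q=h-v,\qquad\sigma=C_*\|v\|_{\mathcal H}.$$
By (7), $|v|\le\sigma$ on $[0,1]$. Elements of $\mathcal V$ vanish on $T\setminus N$. Since the sets $K_j$ are nonempty, the constraints at those times hold automatically, and
$$K_j=\{y\in\mathcal V\mid a+z_0-W+jq\le y\le Y+jq\text{ on }N\}.\tag{15}$$

**Proposition 1.** *Under (F), $\|h\|_{2,3\tau/4}^2\le CD$.*

*Proof.* Take $\mathcal V=\mathbb Rk_1$. By (6) and Lemma 4, it suffices to prove $h(s)^2\le C(J+\sigma^2)$ on $E_s$. This is clear if $\sigma>\theta$.

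If $\sigma\le\theta$, the set $K_j$ is an interval with lower endpoint in $[-\infty,0]$ and upper endpoint
$$\rho_j=\min_{N\cap\{k_1>0\}}(Y+jq)/k_1\in[\beta/2,1].$$
Since $k_1\le1=k_1(s)$, we have $\rho_0=Y(s)$ and $|\rho_1-Y(s)-h(s)|\le\sigma$. It remains to check that $J\ge c(\rho_1-\rho_0)^2$.

Let $\Phi$ be the standard normal distribution function. For the standard normal law conditioned on $[l,u]$, let $\bar x$ be the mean and let $f_l,f_u$ be the densities at the endpoints. Using $\bar x=f_l-f_u$, one computes the second derivative of $-\log(\Phi(u)-\Phi(l))$ in direction $(\dot l,\dot u)$ as
$$f_lf_u(\dot u-\dot l)^2+f_l(\bar x-l)\dot l^2+f_u(u-\bar x)\dot u^2.$$
If $l=-\infty$, only the last term occurs. The expression is at least $c\dot u^2$ when $u$ is bounded and $u-l$ is bounded away from zero.

By (11), $\gamma_W$ has fixed variance and bounded mean. After standardization, the last bound thus applies along the linear interpolation between $K_0$ and $K_1$. Since $K_{1/2}\supseteq\frac12(K_0+K_1)$, the claim follows. ■

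Interpolating Proposition 1 with the Lipschitz bound gives only the exponent $1/3$ in the maximum norm. The sharp exponent comes from a two-dimensional effect: if two almost flat convex boundaries are displaced unequally at their ends, Minkowski averaging gains a comparatively large area. We quantify this in polar coordinates, as is customary for Gaussian probabilistic constraints [12].

**Lemma 5.** *Let $\gamma$ range over a compact family of nondegenerate normal laws on $\mathbb R^2$. Let $K_0,K_{1/2},K_1$ be closed convex neighborhoods of $0$ with*
$$K_{1/2}\supseteq\tfrac12(K_0+K_1),\qquad(1-\varepsilon)K_0\subseteq K_1,\qquad(1-\varepsilon)K_1\subseteq K_0,$$
*where $0\le\varepsilon\le\frac12$. Suppose that on $[-2,2]$ the functions $\rho_j(x)=\sup\{\rho\mid\rho(1,x)\in K_j\}$ take values in $[\beta/2,1]$ and are $\kappa$-Lipschitz, where $0<\kappa\le1$. Put $B=(\rho_1-\rho_0)(1)-(\rho_1-\rho_0)(-1)$. Then*
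$$\gamma(K_{1/2})-\tfrac12\gamma(K_0)-\tfrac12\gamma(K_1)\ge cB^2/\kappa-C\varepsilon^2.$$

*Proof.* Let $\phi$ be the density of $\gamma$. For a unit vector $n$, let $R_j$ be the radius of $K_j$ in direction $n$, and put $G_n(R)=\int_0^Rt\phi(tn)\,dt$. If $R_0$ or $R_1$ is infinite, all three radii are infinite, and this direction contributes nothing.

Otherwise $R_{1/2}\ge\bar R:=\frac12(R_0+R_1)$ and $1-\varepsilon\le R_1/R_0\le(1-\varepsilon)^{-1}$. Since $R^2|G_n''(R)|\le C$,
$$G_n(\bar R)-\tfrac12G_n(R_0)-\tfrac12G_n(R_1)\ge-C\varepsilon^2.$$
The remaining term $G_n(R_{1/2})-G_n(\bar R)$ is nonnegative. In the directions $(1,x)$ with $|x|\le1$, it is at least $c(R_{1/2}-\bar R)$. The left side of the assertion is therefore at least $c\mathcal I-C\varepsilon^2$, where
$$\mathcal I=\int_{-1}^1(\rho_{1/2}-\tfrac12\rho_0-\tfrac12\rho_1)\,dx.$$

Let $|x|,|\delta|\le1$. The midpoint of $\rho_0(x-\delta)(1,x-\delta)$ and $\rho_1(x+\delta)(1,x+\delta)$ lies in $K_{1/2}$. It equals $\rho^*(1,x')$, where
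$$\rho^*=\tfrac12(\rho_0(x-\delta)+\rho_1(x+\delta)),\qquad|x'|\le2,\qquad|x'-x|\le C|\delta|(\varepsilon+\kappa|\delta|).$$
Hence $\rho_{1/2}(x)\ge\rho^*-C\kappa\delta^2-C\varepsilon^2$. Moreover,
$$\int_{-1}^1(\rho_j(x\pm\delta)-\rho_j(x))\,dx=\pm\delta(\rho_j(1)-\rho_j(-1))+O(\kappa\delta^2).$$
Thus $\mathcal I\ge\delta B/2-C_2\kappa\delta^2-C\varepsilon^2$ with a constant $C_2\ge1$. Since $|B|\le4\kappa$, we may take $\delta=B/(4C_2\kappa)$. ■

Define the concave functions
$$\omega_m(d)=\min\{d^{1/(3-H)},\,m^{(1-H)/2}d^{1/2}\},\qquad\omega_\infty(d)=d^{1/(3-H)}.$$

**Proposition 2.** *Under (F), $\|h\|_{\infty,\tau}\le C\omega_m(D)$.*

*Proof.* Write $\bar h=\|h\|_{\infty,\tau/4}$ and fix $t_0\in T\cap[\tau,1]$.

*Step 1: one scale.* Take $r$ and $k_2$ as in Lemma 4, and let $\mathcal V=\operatorname{span}\{k_1,k_2\}$. We claim that on $E_{s,u}$
$$r^{-H}(h(s)-h(s-u))^2\le C(J+\sigma^2+\bar h^2).\tag{16}$$
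The left side is at most $Cr^{2-H}$, so (16) holds if $\sigma>r^{1-H}$. Assume therefore that $\sigma\le r^{1-H}<\theta$.

Use coordinates in the basis $k_1,k_2$. Its Gram matrix is bounded, by (8). It is also uniformly positive definite. Indeed, $k_1=1$ on the support of $k_2$, so (7) at the pairs $(t_0,t_0-5r)$ and $(t_0-5r,0)$ bounds both coordinates of $y\in\mathcal V$ by $C\|y\|_{\mathcal H}$. As $I(k_1)$ and $I(k_2)$ are bounded, $\gamma_W$ lies in a fixed compact family.

By (11) and (15), the inclusions of Lemma 5 hold with $\varepsilon=2\max_N|q|/\beta\le1/2$. For $|x|\le2$ we have $k_1+xk_2\ge0$, so the lower limit plays no role in
$$\rho_j(x)=\min_{N\cap\{k_1>0\}}\frac{Y+jq}{k_1+xk_2}.$$
By (11) and (14), these functions take values in $[\beta/2,1]$ and have Lipschitz constant $\kappa=2M_1r^H$. Since $J\ge0$, we also have $J\ge\gamma_W(K_{1/2})-\sqrt{\gamma_W(K_0)\gamma_W(K_1)}$. Lemma 5 gives
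$$r^{-H}B^2\le C(J+\sigma^2+\bar h^2).\tag{17}$$

To evaluate $B$, let $t$ attain the minimum defining $\rho=\rho_1(\pm1)$, and put $V=Y+h\mp\rho k_2$. Then
$$V(t)-v(t)=\rho k_1(t)\le\rho\le V(s_\pm)-v(s_\pm).$$
By (12) and (7),
$$\min\{|t-s_\pm|,\theta\}\le V(t)-V(s_\pm)\le\sigma|t-s_\pm|^H.$$
It follows that $|t-s_\pm|\le r$ and $k_1(t)=1$. Therefore
$$\rho_1(\pm1)(1\pm k_2(s_\pm))=Y(s_\pm)+h(s_\pm)-v(s)+O(\sigma r^H).$$
The same argument without $h$ and $v$ gives $\rho_0(\pm1)(1\pm k_2(s_\pm))=Y(s_\pm)$. The leading term $v(s)$ cancels in $B$, and
$$B=h(s)-h(s-u)+O(r^H(\sigma+\bar h)).$$
Now (17) implies (16).

By (16), on $E_{s,u}$ the integrand in (6) is at least the deterministic number $c\,(c\,r^{-H}(h(s)-h(s-u))^2-\bar h^2)_+$. Sum over these disjoint events, using Lemma 4. There are at most $4r/\Delta$ values of $s$, and $\pi$ does not depend on $s$. Hence some $u=u_r\in U$ satisfies
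$$\Delta\sum_{s\in T\cap[t_0-3r,t_0]}(h(s)-h(s-u_r))^2\le Cr^H(D+r\bar h^2).\tag{18}$$

*Step 2: adjacent scales.* For $u\in\Delta\mathbb N$, let $\mathsf M_uh(t)$ be the average of $h$ at $t,t-\Delta,\dots,t-u+\Delta$. Then
$$\mathsf M_uh(t)-\mathsf M_uh(t-\Delta)=\frac\Delta u(h(t)-h(t-u)).$$
By (18) and the Cauchy–Schwarz inequality, the oscillation of $\mathsf M_{u_r}h$ on $T\cap[t_0-3r,t_0]$ is at most
$$\delta_r=C\big(r^{(H-1)/2}D^{1/2}+r^{H/2}\bar h\big).$$
Moving averages commute, and $u_r,u_{2r}\le3r$. Comparison with $\mathsf M_{u_r}\mathsf M_{u_{2r}}h(t_0)$ thus gives
$$|\mathsf M_{u_r}h(t_0)-\mathsf M_{u_{2r}}h(t_0)|\le\delta_r+\delta_{2r}\qquad(2r\le r_0).\tag{19}$$

*Step 3: summation.* For $u\le\tau/4$, the Lipschitz bound and Proposition 1 yield
$$|h(t_0)-\mathsf M_uh(t_0)|\le2L(u-\Delta),\qquad|\mathsf M_uh(t_0)|\le C(D/u)^{1/2}.\tag{20}$$
Fix $\ell\in T$ and put $\mathcal E=\ell-\Delta+(D\ell^{H-1})^{1/2}$. Then
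$$\|h\|_{\infty,\tau}\le C\ell^{-H/2}\mathcal E.\tag{21}$$
For $\ell\le\tau/4$ this follows from (20), and for $\ell=\Delta$ from Proposition 1. In the remaining case $\ell-\Delta\ge\tau/8$, and it is trivial.

Suppose that $\ell^{1-H}\le r_0$. Sum (19) along the scales $\ell,2\ell,4\ell,\dots$ not exceeding $\ell^{1-H}$, and use (20) at the two ends. At the finest scale we have $u_\ell-\Delta\le3(\ell-\Delta)$, because $\ell=\Delta$ forces $u_\ell=\Delta$. The result is
$$\|h\|_{\infty,\tau}\le C\mathcal E+C\ell^{H(1-H)/2}\|h\|_{\infty,\tau/4}.\tag{22}$$
If $\ell^{1-H}>r_0$, then (22) follows from (21).

Both (21) and (22) hold for every $\tau$, with constants depending on $\tau$. Iterate (22) $\lceil1/(1-H)\rceil$ times and then apply (21). This gives $\|h\|_{\infty,\tau}\le C\mathcal E$. If $D^{1/(3-H)}\le\Delta$, take $\ell=\Delta$. Otherwise take the largest $\ell\in T$ with $\ell\le D^{1/(3-H)}$. Since $D\le\log(1/c_0)$, we obtain $\mathcal E\le C\omega_m(D)$ in both cases. ■

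We can now state the main result. Let $\operatorname{dist}_{\infty,\tau}$ and $\operatorname{dist}_{2,\tau}$ denote the Hausdorff distances for the two seminorms.

**Theorem 2.** *Assume (F) and let $\tau\in(0,1)$. There is a constant $C$, depending only on the law of $W$ and on $a,b,L,\tau$, such that for every $m\in\mathbb N\cup\{\infty\}$, every problem (1), and all $\nu$ and $d$ satisfying (2),*
$$\operatorname{dist}_{\infty,\tau}(\Psi(\mu),\Psi(\nu))\le C\min\{d^{1/(3-H)},\,m^{(1-H)/2}d^{1/2}\},$$
$$\operatorname{dist}_{2,\tau}(\Psi(\mu),\Psi(\nu))\le Cd^{1/2}.$$

*Proof.* Propositions 1 and 2 extend to $m=\infty$ along dyadic grids. Apply Lemma 1 with the moduli $C\omega_m(d)$ and $Cd^{1/2}$. ■

The theorem needs no growth condition on $g$, no polyhedrality of $X$ and no uniqueness of solutions. The measure $\nu$ may be discrete.

## 4 Sharpness of the rates

In this section $a\equiv-\infty$, $b\ge1$, $L=1$, $X=Z$ and $p=F(0)$. The objective $g$ is a continuous linear functional with
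$$\log F(z)\le\log p+g(z)\qquad(z\in C(T)).\tag{23}$$
Such a functional exists because $\log F$ is concave and bounded near $0$. It is nonnegative on nonnegative functions because $F$ is monotone.

**Lemma 6.** *Assume (G), and suppose that some $k\in\mathcal H$ satisfies $k(t)=t$ on $[0,1]$. Then $\Psi(\mu)=\{0\}$ and $\max_XF-p\ge c$. Moreover, let $0\le h\in Z$, $\delta\ge0$ and $d\in(0,1)$ satisfy*
$$\log F(h)\ge\log p+g(h)-\delta,\qquad\delta+g(h)^2\le cd.$$
*Then for each $\tau\in(0,1)$ there is a $\nu$ with $d_K(\mu,\nu)\le d$ and $\Psi(\nu)\ne\emptyset$ such that*
$$z\ge h/2-Cg(h)\quad\text{on }T\cap[\tau,1]\qquad\text{for all }z\in\Psi(\nu).$$
*The constants do not depend on $\tau$.*

*Proof.* By (23), $0$ is optimal and $F=p$ on the convex set $\Psi(\mu)$. Thus $D=0$ for pairs of solutions, and Theorem 1 gives uniqueness. By (G),
$$F(k)-p\ge P(W\le b+k\text{ on }[0,1],\ W(1)>b(1))=c>0.$$
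In particular $g(k)\ge c$ and $1-p\ge c$.

Put $\kappa=g(h)/g(k)$, which is at most $1$ if the constant in the hypothesis is small. By (3), the function $s\mapsto\log F(sk)+\frac12s^2\|k\|_{\mathcal H}^2$ is smooth and convex. Its derivative at $0$ is $g(k)$, by (23). Hence
$$\log F(-\kappa k)\ge\log p-g(h)-Cg(h)^2.$$
The point $z'=\frac12(h-\kappa k)\in Z$ has $g(z')=0$, and log-concavity gives $F(z')\ge p-(1-p)d$.

Let $\nu$ be the mixture of $\mu$, with weight $1-d$, and the point mass at $w=\min\{1,t/\tau\}(b+z')$, with weight $d$. Then $d_K(\mu,\nu)\le d$, and $z'$ is feasible for $\nu$. Every $z\in\Psi(\nu)$ therefore has $g(z)\le0$, and so $F(z)\le p$. Such a point can be feasible only if $w\in S(z)$. This forces $z\ge z'$ on $T\cap[\tau,1]$. ■

**Theorem 3.** *Assume (F) with $b\equiv1$. There are $c,d_0>0$ and $m_1\in\mathbb N$ with the following property. For each $m\ge m_1$, including $m=\infty$, the above problem with a suitable linear objective has $\Psi(\mu)=\{0\}$ and $\max_XF-p\ge d_0$. For every $d\in(0,d_0]$ there are measures $\nu,\nu'$ within Kolmogorov distance $d$ of $\mu$ such that*
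$$\|z\|_{\infty,1/4}\ge c\,\omega_m(d)\quad\forall z\in\Psi(\nu),\qquad\|z\|_{2,1/4}\ge c\,d^{1/2}\quad\forall z\in\Psi(\nu').$$

*Proof.* Lemma 6 applies with $k=e_{1,1}$. First let $m<\infty$, so that $g=\nabla\log F(0)$. Let $t_0\in T$ be nearest to $1/2$, and put
$$h=\varepsilon\ell^{-H}e_{t_0,\ell},\qquad\Delta\le\ell\le\ell_0,\quad0<\varepsilon\le\ell,$$
where $\ell_0\le1/16$ is a small constant. We claim that
$$g(h)\le C\varepsilon\ell,\qquad\log F(h)\ge\log p+g(h)-C\varepsilon^2\ell^{1-H}.\tag{24}$$

For $t\in T$ in the support of $h$, let $\phi_t$ be the density of $W(t)$ and define
$$\Sigma_t(\Xi)=\phi_t(1)\,\mathbb E[\Xi\,1_{\{W\le1\text{ on }T\}}\mid W(t)=1].$$
By (3), the partial derivatives of $F$ satisfy
$$\partial_tF(sh)=\Sigma_t\big(\exp(-sI(h)-\tfrac12s^2\|h\|_{\mathcal H}^2)\big).\tag{25}$$
Under the conditioning, the indicator is bounded by that of the event $A_t$ that $t$ maximizes $W$ on $T\cap[t-\frac14,t+\frac14]$.

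Take $k_1$ as in Section 3 for $\tau=1/4$, and put $\zeta=I(k_1)/\|k_1\|_{\mathcal H}^2$. The pair consisting of $W-\zeta k_1$ and $I'=I(h)-\zeta\langle h,k_1\rangle_{\mathcal H}$ is independent of $\zeta$. It determines $A_t$, because $k_1=1$ on the window. The density $\phi$ of $\zeta$ satisfies $(1+|x|)\phi(x)\le C$. Conditioning on this pair and using Lemma 3 with $\varrho=1/4$, we get
$$\Sigma_t(1)\le CP(A_t)\le C\Delta$$
and
$$\Sigma_t(|I(h)|)\le C\,\mathbb E[1_{A_t}(|I'|+\|h\|_{\mathcal H})]\le C\,\mathbb E[1_{A_t}(|I(h)|+\|h\|_{\mathcal H})]\le C\Delta\varepsilon\ell^{-H}.$$
The middle inequality is Jensen's, applied to $\zeta$.

Since $\Delta\sum_th(t)\le C\varepsilon\ell$, the first part of (24) follows. Now use $e^x\ge1+x$ in (25), multiply by $h(t)$, sum over $t$ and integrate over $s\in[0,1]$. As $\|h\|_{\mathcal H}\le C\varepsilon\ell^{-H}\le C$, this yields
$$F(h)\ge p(1+g(h))-C\varepsilon^2\ell^{1-H}.$$
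Taking logarithms proves (24), provided $\ell_0$ is small.

The functionals $g$ are nonnegative measures of uniformly bounded mass, as (23) at $z\equiv-1/2$ shows. For $m=\infty$, take a weak limit along a subsequence of $m=2^n$. Both (23) and (24) pass to the limit.

By Lemma 6, whenever $\varepsilon^2\ell^{1-H}\le cd$, there is a perturbation of size at most $d$ all of whose solutions satisfy
$$z(t)\ge\varepsilon/4-C\varepsilon\ell\ge\varepsilon/8\qquad(t\in T,\ |t-t_0|\le\ell/2).$$
For $\nu$, choose $\ell=\max\{1/m,d^{1/(3-H)}\}$ and $\varepsilon=c(d\ell^{H-1})^{1/2}=c\,\omega_m(d)$. For $\nu'$, choose $\ell=\ell_0$ and $\varepsilon=cd^{1/2}$. ■

Thus the exponent $1/2$ of the finite-dimensional theory does not persist in the maximum norm as the grid is refined. Its best constant grows like $m^{(1-H)/2}$, and the exponent $1/(3-H)$ takes over for $d\ge m^{-(3-H)}$.

We close with two examples for $m=\infty$ which explain the restrictions in Theorem 2. For $0\le h\in Z$ we have $F(h)\ge p$, and (23) gives $g(h)\le C(F(0)-F(-h))$. Lemma 6 therefore applies, with $\delta=g(h)$, to every $d\in(0,1)$ with $d\ge C(F(0)-F(-h))$.

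**Example 1 (the initial time).** Assume (F) with $b\equiv1$, and let $h(t)=(\ell-|t-\ell|)_+$ for small $\ell$. By (7) and Gaussian concentration,
$$F(0)-F(-h)\le P\big(\max_{[0,2\ell]}W>\tfrac12\big)\le C\exp(-c\ell^{-2H}).$$
A perturbation of this order moves the solution by at least $\ell/4$ at time $\ell$. Hence no Hölder estimate holds in the maximum norm over all of $[0,1]$.

**Example 2 (differentiable cumulative inflow).** Let $W(t)=\int_0^t\xi(s)\,ds$, where $\xi$ is a centered stationary Ornstein–Uhlenbeck process. The hypotheses of Lemma 6 on $W$ are satisfied. Put
$$J_n=[1-2^{-n},1-2^{-n-1}],\qquad h_n(t)=\tfrac12\operatorname{dist}(t,\mathbb R\setminus J_n),\qquad b=1+2\sum_{n\ge1}h_n.$$
A path below $b$ which crosses $b-h_n$ is at most $1$ at both ends of $J_n$ and exceeds $1+h_n$ somewhere between them. Its derivative therefore oscillates by at least $1/2$ on $J_n$. By Gaussian concentration, this has probability at most $C\exp(-c2^n)$.

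Perturbations of this order move the solution by at least $c2^{-n}$ somewhere on $[1/2,1]$. For this fixed problem, with a Lipschitz limit and a linear objective, $\Psi$ is Hausdorff continuous at $\mu$ by Theorem 1, but it is not Hölder continuous in $\|\cdot\|_{\infty,1/2}$ at any rate.
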